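\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Ext}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Kernel-based multiscale collocation: a sharp scaling barrier and a uniformly conditioned monolithic scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiscale interpolation with compactly supported kernels is efficient because the support radii can be taken proportional to the fill distance $h$. We study whether this stationary scaling is possible in collocation, for smooth bounded domains, quasi-uniform and geometrically refined point sets, and kernels with native space $H^\tau$.
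For the standard level-by-level symmetric collocation of the Poisson problem it is not. If the radii lie between $h$ and $Ch^\beta$ with $\beta>1-2/\tau$, the method has no positive order of convergence for generic smooth data supported in a ball, and with stationary scaling it does not converge in $L_2$. Hence the exponent of Farrell and Wendland is sharp.
We then give a monolithic least-squares collocation scheme with stationary scaling for uniquely solvable elliptic problems with smooth coefficients. It requires a small refinement factor and a large overlap, as the interpolation theory does, and oversampling by a fixed factor. Its condition number is bounded independently of the number of levels. For second-order problems in dimension $d=2,3$ and solutions in $H^s$, $2+d/2<s<\tau$, it reaches the optimal $H^2$ error $\mathcal O(N^{-(s-2)/d})$ with $N$ unknowns in $\mathcal O(N)$ operations.
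\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\Omega\subset\R^d$ be a smooth bounded domain, and suppose that the solution $u$ of an elliptic boundary value problem is to be recovered from its data at scattered points. Collocation with radial basis functions does this without a mesh. With a fixed kernel, however, the matrices fill up and their condition numbers grow as the points become denser.

For interpolation, the multiscale method of Floater and Iske \cite{FI} removes this difficulty. On each level of a hierarchy of point sets, it interpolates the current residual with a kernel whose support radius $\delta_\ell$ is proportional to the fill distance $h_\ell$. This is called \emph{stationary} scaling. Wendland \cite{W} proved convergence on bounded domains, and the resulting operator is studied further in \cite{GKW}. Written for all levels at once, the method is a block lower triangular system \cite{AKMW,LR}. Lot and Rieger \cite{LR} base a parallel solver on this monolithic form, using that its diagonal blocks are sparse and uniformly well conditioned. They expect their approach to carry over, after adaptation, to differential equations.

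Here there is an old obstacle. Fasshauer \cite{F} observed numerically that multiscale collocation with stationary scaling does not converge. Farrell and Wendland \cite{FW} proved convergence for the larger radii $\delta_\ell\sim h_\ell^{1-2/\tau}$, where $H^\tau$ is the native space of the kernel. On a level with $N$ points, each support then contains about $N^{2/\tau}$ points, and the condition numbers grow with the level; see \cite{FP} for preconditioners. Related level-by-level schemes treat spheres \cite{LSW}, the Stokes problem \cite{CL2}, Galerkin discretizations \cite{CL1}, unsymmetric collocation \cite{LX} and compressed matrices \cite{ABKM}. Fast solvers based on a single kernel are given in \cite{COS,HR}. To our knowledge, two questions have remained open. Is the exponent $1-2/\tau$ necessary? Can any multiscale collocation scheme combine stationary scaling, bounded condition numbers and convergence?

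We answer both. Theorem~\ref{thm:div} shows that the exponent is sharp for symmetric collocation of the Poisson problem. This holds on every smooth domain, for every compactly supported Sobolev kernel with $\tau>2+d/2$, and for every quasi-uniform, geometrically refined hierarchy. Beyond this exponent each level acts only locally, whereas the Green's function does not. A source which the coarse levels miss is therefore felt far away much too late, if at all. Corollary~\ref{cor:ls} excludes a positive order also for stationary unsymmetric and least-squares level solves with uniformly conditioned blocks. Thus the structure used in \cite{LR} is not available for these methods.

The monolithic point of view nevertheless leads to a remedy. Consider the matrix of all kernels evaluated at the points of all levels. Its lower block triangle $T$ is the matrix of \cite{LR}. We append its \emph{strictly upper} block triangle $U$, as homogeneous equations, to the collocation equations for the sum of all levels. The new equations decide how the solution is distributed over the levels. Under Assumptions~\ref{ass:bvp} and~\ref{ass:stat}, and with a fixed amount of oversampling, a diagonal scaling makes the whole system uniformly well conditioned, and its least-squares solution has the optimal order of accuracy (Theorem~\ref{thm:main}). This accuracy is reached in $\mathcal O(N)$ operations (Theorem~\ref{thm:cost}). The differential operator need not be symmetric or coercive. Our constants are not explicit, and we report no numerical experiments.

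Several tools come from elsewhere. The exponential weights in Section~\ref{sec:triangular} follow Combes and Thomas \cite{CT}. Our norm equivalences are modelled on those for finite elements \cite{BPX,O}, although our level spaces are not nested and do not reproduce polynomials. Stabilizing kernel collocation by oversampling goes back to \cite{S,CLS}. Multilevel boundary norms appear in \cite{DKS}, and discrete Slobodeckij norms in \cite{BDPS}. The fast evaluation is a multilevel summation as in \cite{BL}.

\smallskip
Section~\ref{sec:notation} collects the assumptions and recalls the two known convergence theorems. Section~\ref{sec:triangular} proves the divergence results. Section~\ref{sec:mono} introduces the monolithic scheme and analyses its conditioning, error and cost.

\section{Notation and basic setting}\label{sec:notation}
The following two assumptions hold throughout. We write $\widehat w(\omega)=\int w(x)e^{-i\omega\cdot x}dx$.

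\begin{assumption}\label{ass:kernel}
The function $\Phi:\R^d\to\R$ is continuous, radial and supported in the closed unit ball. For some $\tau>d/2$ and $c_\Phi,C_\Phi>0$,
\[
c_\Phi(1+|\omega|^2)^{-\tau}\le\widehat\Phi(\omega)\le C_\Phi(1+|\omega|^2)^{-\tau}.
\]
We set $\Phi_\delta=\delta^{-d}\Phi(\cdot/\delta)$.
\end{assumption}

\begin{assumption}\label{ass:points}
The set $\Omega\subset\R^d$, $d\ge2$, is a bounded connected domain with $C^\infty$ boundary $\Gamma$. The finite sets $X_1,X_2,\ldots\subset\overline\Omega$ have fill distances $h_\ell=\sup_{x\in\Omega}\operatorname{dist}(x,X_\ell)\le1$ and separation distances $q_\ell$, defined as half the smallest distance between two points of $X_\ell$. With constants $\mu\in(0,1)$, $c_h\in(0,1]$ and $c_q\ge1$,
\[
c_h\mu h_\ell\le h_{\ell+1}\le\mu h_\ell,\qquad q_\ell\le h_\ell\le c_qq_\ell .
\]
\end{assumption}

The sets need not be nested. Positive constants $c,C$, and those implied by $\asymp$, may depend on the fixed parameters of the assumptions, including $h_1$. They never depend on the level or on the number of levels $L$. For example, $N:=\sum_{\ell\le L}\#X_\ell\asymp h_L^{-d}$.

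The native norm of $\Phi_\delta$ and its dual norm are given by
\[
\|w\|_{\Phi_\delta}^2=(2\pi)^{-d}\int\frac{|\widehat w(\omega)|^2}{\widehat\Phi(\delta\omega)}\,d\omega,\qquad
\|\lambda\|_*^2=(2\pi)^{-d}\int|\widehat\lambda(\omega)|^2\,\widehat\Phi(\delta\omega)\,d\omega .
\]
We have $(\Phi_\delta*\lambda,w)_{\Phi_\delta}=\langle\lambda,w\rangle$, and $\|w\|_{\Phi_\delta}\asymp\|w\|_{L_2}+\delta^\tau\|w\|_{H^\tau}$ for $\delta\le1$. Sobolev norms without a domain refer to $\R^d$. Stein's extension operator $\Ext$ is bounded from $H^r(\Omega)$ to $H^r(\R^d)$ for all $r\ge0$. For traces, interpolation inequalities and elliptic regularity we refer to \cite{LM}.

We need two standard sampling estimates. Let $M$ be $\Omega$ or $\Gamma$, let $n=\dim M$ and $p>n/2$, and let $X\subset\overline M$ be finite. If the points of $X$ are at least $ch$ apart, with $h\le1$, then for fixed $c'>0$
\begin{equation}\label{eq:upper}
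h^n\sum_{x\in X}\ \sup_{M\cap B_{c'h}(x)}|F|^2\le C\bigl(\|F\|_{L_2(M)}+h^p\|F\|_{H^p(M)}\bigr)^2 .
\end{equation}
This is the Sobolev embedding on cubes of side $h$, applied after extension or in charts. If $X$ has fill distance at most $h\le h_0$ in $M$, where $h_0$ depends only on $M$ and $p$, then
\begin{equation}\label{eq:sampling}
\|F\|_{L_2(M)}\le C\bigl(h^p\|F\|_{H^p(M)}+h^{n/2}\|F\|_{\ell_2(X)}\bigr).
\end{equation}
See \cite{ALT} for $M=\Omega$; the case $M=\Gamma$ follows in charts.

Given radii $\delta_\ell$, let $W_\ell=\operatorname{span}\{\Phi((\cdot-x)/\delta_\ell):x\in X_\ell\}$, let $\I_\ell$ denote interpolation on $X_\ell$ from $W_\ell$, and put
\[
\|w\|_{(\ell)}=\|w\|_{L_2(\Omega)}+\delta_\ell^\tau\|w\|_{H^\tau(\Omega)} .
\]
For $\tau>2+d/2$, \emph{symmetric multiscale collocation} of the problem
\begin{equation}\label{eq:poisson}
-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma
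\end{equation}
is defined as follows. Let $Y_\ell=X_\ell\cap\Omega$ and $Z_\ell=X_\ell\cap\Gamma$. Starting from $u_0=0$, set $u_\ell=u_{\ell-1}+v_\ell$, where $v_\ell$ is the function of least $\Phi_{\delta_\ell}$-norm with
\begin{equation}\label{eq:scheme}
-\Delta v_\ell=f+\Delta u_{\ell-1}\ \text{ on }Y_\ell,\qquad v_\ell=-u_{\ell-1}\ \text{ on }Z_\ell .
\end{equation}
Taken together, these equations form a block lower triangular system.

Part (a) of the next theorem is from \cite{W} and part (b) is essentially from \cite{FW}. We recall their argument, since we use both in a particular form.

\begin{theorem}\label{thm:known}
Let $h_1$ be sufficiently small.
\begin{enumerate}
\item[(a)] Let $\delta_\ell=\nu h_\ell$ with $1/\mu\le\nu\le1/h_1$. There is $C_1=C_1(\Omega,\Phi)$ such that
$\|w-\I_\ell w\|_{(\ell+1)}\le C_1\mu^\tau\|w\|_{(\ell)}$ for all $w\in H^\tau(\Omega)$.
\item[(b)] Let $\tau>2+d/2$ and $\delta_\ell=(h_\ell/\mu)^{1-2/\tau}\le1$. Suppose that $Y_\ell$ and $Z_\ell$ have fill distances $\mathcal O(h_\ell)$ in $\Omega$ and $\Gamma$. Then $\|u-u_L\|_{H^2(\Omega)}\le C(C_2\mu^{\tau-2})^L\|u\|_{H^\tau(\Omega)}$, with $C_2$ independent of $\mu$.
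\end{enumerate}
\end{theorem}
\begin{proof}
Let $w$ be the error before step $\ell$ and $e$ the error after it. In both cases the correction is a $\Phi_{\delta_\ell}$-orthogonal projection of $\Ext w$, so $\|e\|_{H^\tau(\Omega)}\le C\delta_\ell^{-\tau}\|w\|_{(\ell)}$. In (a), estimate \eqref{eq:sampling} gives $\|e\|_{L_2(\Omega)}\le Ch_\ell^\tau\|e\|_{H^\tau(\Omega)}$, and both $h_\ell/\delta_\ell$ and $\delta_{\ell+1}/\delta_\ell$ are at most $\mu$. In (b), it gives
\[
\|e\|_{H^2(\Omega)}\le C\bigl(\|\Delta e\|_{L_2(\Omega)}+\|e\|_{H^{3/2}(\Gamma)}\bigr)\le Ch_\ell^{\tau-2}\|e\|_{H^\tau(\Omega)} .
\]
Hence $\|e\|_{H^2(\Omega)}+\|e\|_{(\ell+1)}\le C_2\mu^{\tau-2}\|w\|_{(\ell)}$, and we iterate.
\end{proof}

\section{The block triangular collocation system}\label{sec:triangular}
We now let the supports shrink faster than in Theorem~\ref{thm:known}(b).

\begin{assumption}\label{ass:scaling}
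We have $\tau>2+d/2$ and $h_\ell\le\delta_\ell\le C_\delta h_\ell^\beta$ for all $\ell$, where $1-2/\tau<\beta\le1$.
\end{assumption}

We put
\[
\kappa=2-\tau(1-\beta)\in(0,2],\qquad \gamma=\tfrac13\min\{\kappa/8,\beta\},
\]
so that $\delta_\ell^\tau h_\ell^{2-\tau}\le Ch_\ell^\kappa$.

\subsection{Locality of a single level}
In this subsection Assumption~\ref{ass:scaling} holds. We fix a sufficiently large level and drop its index. Let $\Lambda$ be the space of distributions
\[
\lambda=-\Delta m_Y+m_Z ,
\]
where $m_Y$ and $m_Z$ are real measures supported on $Y$ and $Z$. We say that $w$ \emph{has the data} $(a,b)\in\R^Y\times\R^Z$ if $-\Delta w=a$ on $Y$ and $w=b$ on $Z$. The function of least native norm with given data has the form $v=\Phi_\delta*\lambda$ with $\lambda\in\Lambda$.

Any data can be attained by a sum of bumps. Fix $\chi_0\in C_c^\infty(B_1(0))$ with $\chi_0=1$ near $0$, and define the \emph{lift} of $(a,b)$ by
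\[
w(x)=-\sum_{y\in Y}a_y\frac{|x-y|^2}{2d}\,\chi_0\Bigl(\frac{x-y}{q}\Bigr)+\sum_{z\in Z}b_z\,\chi_0\Bigl(\frac{x-z}{q}\Bigr).
\]
The summands have disjoint supports, so $w$ has the data $(a,b)$. Scaling and interpolation give, for each $p\ge0$,
\begin{equation}\label{eq:lift}
\|w\|_{H^p}\le C_ph^{d/2-p}\bigl(h^2\|a\|_2+\|b\|_2\bigr),\qquad
\|w\|_{\Phi_\delta}\le C(\delta/h)^\tau h^{d/2}\bigl(h^2\|a\|_2+\|b\|_2\bigr).
\end{equation}
In particular, $\|w\|_{\Phi_\delta}\le Ch^{-\tau}\|(a,b)\|_\infty$. We also note that, by the convolution theorem and Peetre's inequality,
\begin{equation}\label{eq:peetre}
|\widehat{\varphi\Phi}(\omega)|\le C\,\widehat\Phi(\omega)\int(1+|\xi|^2)^\tau|\widehat\varphi(\xi)|\,d\xi,\qquad\varphi\in C_c^\infty(\R^d).
\end{equation}
Below, $\chi_1\in C_c^\infty(\R^d)$ is a fixed function which equals one on the unit ball.

The exponent $1-2/\tau$ enters through the following lemma. It says that terms of lower order are negligible on $\Lambda$.

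\begin{lemma}\label{lem:lower}
For $\lambda=-\Delta m_Y+m_Z\in\Lambda$ and $D\in\{\id,\partial_1,\dots,\partial_d\}$ we have $\|Dm_Y\|_*\le Ch^{3\gamma}\|\lambda\|_*$.
\end{lemma}
\begin{proof}
Let $\|\psi\|_{\Phi_\delta}\le1$. It suffices to find $w$ with the data $(D\psi|_Y,0)$ and $\|w\|_{\Phi_\delta}\le Ch^{3\gamma}$, because then $\langle m_Y,D\psi\rangle=\langle\lambda,w\rangle$. Let $R=h^{-\kappa/2}\in[1,1/h]$. Split $D\psi=F_1+F_2$, where $\widehat F_1$ is the restriction of $\widehat{D\psi}$ to $|\omega|\le R$.

We have $\|F_1\|_{L_2}+h^\tau\|F_1\|_{H^\tau}\le CR$. By \eqref{eq:upper} and \eqref{eq:lift}, the lift $w_1$ of $(F_1|_Y,0)$ satisfies
\[
\|w_1\|_{\Phi_\delta}\le C\delta^\tau h^{2-\tau}R\le Ch^{\kappa/2}.
\]
For $F_2$ we solve the differential equation. Let $-\Delta w_2=F_2$ in $\Omega$ and $w_2=0$ on $\Gamma$. Then
\[
\delta^\tau\|w_2\|_{H^\tau(\Omega)}\le C\delta^\tau\|F_2\|_{H^{\tau-2}}\le C\delta^\tau\|\psi\|_{H^{\tau-1}}\le C\delta .
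\]
To bound the $L_2$ norm, let $-\Delta\phi=w_2$ in $\Omega$ and $\phi=0$ on $\Gamma$, and extend $\phi$ by zero. The gradient of the extension is the zero extension of $\nabla\phi\in H^1(\Omega)$, and extension by zero is bounded on $H^{1/4}$. Thus $\|\phi\|_{H^{5/4}}\le C\|w_2\|_{L_2(\Omega)}$, and
\[
\|w_2\|_{L_2(\Omega)}^2=\int F_2\phi\le\|F_2\|_{H^{-5/4}}\|\phi\|_{H^{5/4}}\le CR^{-1/4}\|w_2\|_{L_2(\Omega)} .
\]
Therefore $w=w_1+\Ext w_2$ has the required data and $\|w\|_{\Phi_\delta}\le C(h^{\kappa/8}+\delta)\le Ch^{3\gamma}$.
\end{proof}

As a consequence, a level solve tolerates very steep exponential weights. For $\theta\in\R^d$ we write
\[
E(x)=e^{\theta\cdot x},\qquad [w]_\theta=\sup_{\overline\Omega}E\,(|w|+|\Delta w|).
\]

\begin{lemma}\label{lem:local}
Let $v=\Phi_\delta*\lambda$, $\lambda\in\Lambda$, have the data $(a,b)$. For all $|\theta|\le h^{-\gamma}$,
\begin{equation}\label{eq:local}
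[v]_\theta\le Ch^{-2\tau-2}\,\|(Ea,Eb)\|_\infty .
\end{equation}
\end{lemma}
\begin{proof}
We have $\delta|\theta|\le Ch^\gamma$. Estimate \eqref{eq:peetre} with $\varphi=(e^{\delta\theta\cdot x}-1)\chi_1$ gives
\[
\bigl|\widehat{E\Phi_\delta}-\widehat{\Phi_\delta}\bigr|\le Ch^\gamma\,\widehat{\Phi_\delta}.
\]
So the convolutions with $E\Phi_\delta$ and with $\Phi_\delta$, as maps from $\|\cdot\|_*$ to $\|\cdot\|_{\Phi_\delta}$, differ by at most $Ch^\gamma$ in norm.

For $j=1,2$ let $\lambda_j=-\Delta(E^jm_Y)+E^jm_Z\in\Lambda$. The product rule gives
\[
E\lambda=\lambda_1+\rho_+,\qquad E^{-1}\lambda_2=\lambda_1+\rho_-,\qquad
\rho_\pm=\pm2\theta\cdot\nabla(Em_Y)-|\theta|^2Em_Y .
\]
Lemma~\ref{lem:lower}, applied to $\lambda_1$, shows $\|\rho_\pm\|_*\le Ch^\gamma\|\lambda_1\|_*$. Since $Ev=(E\Phi_\delta)*(E\lambda)$ and $h$ is small, we obtain $\|Ev\|_{\Phi_\delta}\le2\|\lambda_1\|_*$ and
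\[
\langle\lambda_2,v\rangle=\bigl\langle\lambda_1+\rho_-,\,(E\Phi_\delta)*(\lambda_1+\rho_+)\bigr\rangle\ge\tfrac12\|\lambda_1\|_*^2 .
\]
On the other hand, $\langle\lambda_2,v\rangle=\langle\lambda_1,w\rangle$, where $w$ is the lift of $(Ea,Eb)$. Hence $\|\lambda_1\|_*\le2\|w\|_{\Phi_\delta}$ and
\[
\|Ev\|_{H^\tau}\le Ch^{-\tau}\|Ev\|_{\Phi_\delta}\le Ch^{-2\tau}\|(Ea,Eb)\|_\infty .
\]
Finally, $[v]_\theta\le C(1+|\theta|)^2\|Ev\|_{H^\tau}$, because $\tau>2+d/2$.
\end{proof}

The next lemma shows that a correction on a fine level has small averages. It is used to pass from slow convergence to divergence.

\begin{lemma}\label{lem:tail}
Let $\psi\in C_c^\infty(\Omega)$ and $r\in\{0,2\}$. On all sufficiently large levels, every $v=\Phi_\delta*\lambda$ with $\lambda\in\Lambda$ satisfies
\[
\Bigl|\int v\psi\Bigr|\le C_\psi\bigl(h^2+h^{2+r}(\delta/h)^{2\tau}\bigr)\|v\|_{H^r(\Omega)} .
\]
\end{lemma}
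\begin{proof}
Choose $\varrho<1$ with $\varrho\tau>2+d/2$. By minimality, \eqref{eq:lift} and interpolation,
\[
\|v\|_{\Phi_\delta}\le Ch^{-\tau}\|v\|_{C^2(\overline\Omega)}\le Ch^{-\tau}\|v\|_{L_2(\Omega)}^{1-\varrho}\bigl(h^{-\tau}\|v\|_{\Phi_\delta}\bigr)^\varrho .
\]
Thus $\|v\|_{L_2(\R^d)}\le Ch^{-n_0}\|v\|_{L_2(\Omega)}$ for a fixed $n_0$.

For small $h$, the function $\Phi_\delta*\psi$ has data $(a,0)$ with $\|a\|_\infty\le C$. Their lift $w$ is supported in a fixed compact set $S\subset\Omega$ and satisfies $\|w\|_{H^p}\le C_ph^{2-p}$. Define $\zeta$ by $\widehat\zeta=\widehat w/\widehat\Phi(\delta\,\cdot)$. Then
\[
\int v\psi=\langle\lambda,\Phi_\delta*\psi\rangle=\langle\lambda,w\rangle=(v,w)_{\Phi_\delta}=\int_{\R^d}v\zeta .
\]
Let $\chi\in C_c^\infty(\Omega)$ equal one near $S$. We have $|\int\chi v\zeta|\le C\|v\|_{H^r(\Omega)}\|\zeta\|_{H^{-r}}$ and
\[
\|\zeta\|_{H^{-r}}\le C\bigl(\|w\|_{L_2}+\delta^{2\tau}\|w\|_{H^{2\tau-r}}\bigr)\le C\bigl(h^2+h^{2+r}(\delta/h)^{2\tau}\bigr).
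\]

It remains to treat $(1-\chi)\zeta$. By \eqref{eq:peetre} with $\varphi$ a monomial times $\chi_1$, each derivative of $\widehat\Phi$ is bounded by a multiple of $\widehat\Phi$. For an integer $p>\tau+d/2$, all derivatives of $(1+|\omega|^2)^{-p}/\widehat\Phi(\omega)$ are therefore integrable. Its inverse Fourier transform $\Psi$ is thus bounded and decays faster than any power. Since
$\zeta=\delta^{-d}\Psi(\cdot/\delta)*(1-\delta^2\Delta)^pw$, Young's inequality gives $\|(1-\chi)\zeta\|_{L_2}\le C_n\delta^nh^{-2p}$ for every $n$. For large $n$ this is at most $Ch^{n_0+2}$, so $|\int(1-\chi)v\zeta|\le Ch^2\|v\|_{L_2(\Omega)}$.
\end{proof}

\subsection{Divergence}
For a closed ball $K\subset\Omega$, let $\mathcal D(K)$ be the Fr\'echet space of smooth functions supported in $K$. By Baire's theorem, the complement of a meagre subset of $\mathcal D(K)$ is dense.

\begin{theorem}\label{thm:div}
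Let Assumptions~\ref{ass:kernel}, \ref{ass:points} and~\ref{ass:scaling} hold, and let $K\subset\Omega$ be a closed ball. For all $f\in\mathcal D(K)$ outside a meagre set, the solution $u$ of \eqref{eq:poisson} and its symmetric multiscale collocation approximations $u_L$ have the following properties.
\begin{enumerate}
\item[(i)] $\limsup_{L\to\infty}h_L^{-\varepsilon}\|u-u_L\|_{L_1(\Omega)}=\infty$ for every $\varepsilon>0$.
\item[(ii)] $u_L$ does not converge to $u$ in $H^2(\Omega)$.
\item[(iii)] If $\beta>1-1/\tau$, then $u_L$ does not converge to $u$ in $L_2(\Omega)$. This includes $\delta_\ell=\nu h_\ell$ for every $\nu\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose a closed ball $K'\subset\Omega\setminus K$ and a nonzero $\psi\in\mathcal D(K')$ with $\psi\ge0$. We claim that there are no $\varepsilon>0$, $p$ and $C$ such that
\begin{equation}\label{eq:false}
\Bigl|\int(u-u_L)\psi\Bigr|\le Ch_L^\varepsilon\|f\|_{C^p}\quad\text{for all large $L$, uniformly in }f\in\mathcal D(K).
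\end{equation}
After a translation, there are a unit vector $e$ and $c_0>0$ with $e\cdot x\le0$ on $K$ and $e\cdot x\ge c_0$ on $K'$. Let $-\Delta\phi=\psi$ in $\Omega$ and $\phi=0$ on $\Gamma$. By the strong maximum principle, $\phi\ge c$ on $K$.

The set $Y_1\cup\dots\cup Y_k$ has $\mathcal O(h_k^{-d})$ points. By counting disjoint balls, $K$ contains a ball of radius $ch_k$ which misses this set. Let $f$ be a fixed bump with values in $[0,1]$, rescaled to this ball. Then
\[
\|f\|_{C^p}\le C_ph_k^{-p},\qquad\int u\psi=\int f\phi\ge ch_k^d,\qquad u_1=\dots=u_k=0 .
\]
Take $k$ large and $\theta=h_k^{-\gamma}e$. Then $|Ef|\le1$, and Lemma~\ref{lem:local} applies on every level $\ell>k$. With \eqref{eq:scheme} it gives
\[
1+[u_\ell]_\theta\le Ch_\ell^{-2\tau-2}\bigl(1+[u_{\ell-1}]_\theta\bigr).
\]
As $\log(1/h_\ell)\le C\ell$, it follows that $[u_L]_\theta\le e^{CL^2}$. Consequently
\[
\Bigl|\int u_L\psi\Bigr|\le C\exp\bigl(CL^2-c_0h_k^{-\gamma}\bigr).
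\]
Fix an integer $n$ with $\mu^{\varepsilon n}<(c_h\mu)^{p+d}$, put $L=nk$, and let $k\to\infty$. The last bound is $o(h_k^d)$, because $h_k^{-\gamma}$ grows exponentially in $k$. So the left side of \eqref{eq:false} is at least $ch_k^d$. The right side is at most $Ch_{nk}^\varepsilon h_k^{-p}=o(h_k^d)$. This proves the claim.

(i) The functionals $f\mapsto h_L^{-\varepsilon}\int(u-u_L)\psi$ are linear and continuous on $\mathcal D(K)$. If they were pointwise bounded on a nonmeagre set, the Banach--Steinhaus theorem would give \eqref{eq:false}. Apply this to $\varepsilon=1,\frac12,\frac13,\dots$.

(ii), (iii) Let $r=2$ or $r=0$, respectively. Then $\varepsilon=\min\{2,\,2+r-2\tau(1-\beta)\}$ is positive. Suppose that the subspace of all $f$ with $u_L\to u$ in $H^r(\Omega)$ is nonmeagre. The Banach--Steinhaus theorem gives $\sup_L\|u_L\|_{H^r(\Omega)}\le C\|f\|_{C^p}$ on $\mathcal D(K)$ for some $p$. The subspace is therefore closed and, being nonmeagre, equals $\mathcal D(K)$. For large $L$, Lemma~\ref{lem:tail} now yields
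\[
\Bigl|\int(u-u_L)\psi\Bigr|\le\sum_{\ell>L}\Bigl|\int v_\ell\psi\Bigr|\le C\sum_{\ell>L}h_\ell^\varepsilon\|f\|_{C^p}\le Ch_L^\varepsilon\|f\|_{C^p}.
\]
This contradicts the claim.
\end{proof}

For small $\mu$, Theorem~\ref{thm:known}(b) gives a positive order in $H^2(\Omega)$ at $\beta=1-2/\tau$. The exponent in (i) and (ii) is therefore sharp. Using the trial spaces $W_\ell$ or oversampling does not restore a positive order, as long as the diagonal blocks are sparse and well conditioned.

\begin{corollary}\label{cor:ls}
Let $\tau>2+d/2$ and $\delta_\ell=\nu h_\ell$. Let $Y_\ell\subset\Omega$ and $Z_\ell\subset\Gamma$ now be any sets whose points are at least $ch_\ell$ apart. Multiply the equations \eqref{eq:scheme} by positive weights bounded by a fixed power of $C/h_\ell$, and let $v_\ell\in W_\ell$ be their least-squares solution. Suppose that the weighted matrices $M_\ell$, in the bases $\Phi((\cdot-x)/\delta_\ell)$, satisfy $\|M_\ell\alpha\|_2\asymp\|\alpha\|_2$. Then assertion (i) of Theorem~\ref{thm:div} holds for all $f\in\mathcal D(K)$ outside a meagre set.
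\end{corollary}
\begin{proof}
Drop the level index, let $|\theta|\le h^{-1/2}$, and regard $E$ as a diagonal matrix on the rows or columns. The matrix $M$ has bounded entries, of which boundedly many per row and column are nonzero. These couple points at distance at most $\delta$. So $M_\pm=E^{\pm1}ME^{\mp1}$ satisfies $\|M_\pm-M\|_{2\to2}\le Ch^{1/2}$. The normal equations $M^TM\alpha=M^Ty$ read $M_-^TM_+E\alpha=M_-^TEy$, whence $\|E\alpha\|_2\le C\|Ey\|_2$ for small $h$. This implies \eqref{eq:local} with another fixed power of $h$. The proof of (i) uses only such an estimate, linearity, and $\#Y_\ell=\mathcal O(h_\ell^{-d})$.
\end{proof}

\section{Monolithic formulation}\label{sec:mono}
We turn to a general problem
\begin{equation}\label{eq:bvp}
Pu=f\ \text{ in }\Omega,\qquad Bu=g\ \text{ on }\Gamma .
\end{equation}

\begin{assumption}\label{ass:bvp}
Let $t>d/2$ be an integer. The operators $P$ and $B$ are finite vectors of linear differential operators with coefficients in $C^\infty(\overline\Omega)$, of orders at most $t$ and $t-1$, respectively. They satisfy
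\begin{equation}\label{eq:apriori}
\|w\|_{H^t(\Omega)}\le C\bigl(\|Pw\|_{L_2(\Omega)}+\|Bw\|_{H^{1/2}(\Gamma)}\bigr),\qquad w\in H^t(\Omega).
\end{equation}
Problem \eqref{eq:bvp} has a solution $u\in H^s(\Omega)$, where $t+d/2<s<\tau$.
\end{assumption}

For a uniquely solvable second-order elliptic problem in dimension $2$ or $3$, one takes $t=2$ and lets $P$ be the differential operator. For Neumann or Robin conditions, $B$ is the boundary operator. For Dirichlet conditions, $Bw=(w,\nabla_\Gamma w)$, so the tangential gradient of the data is used as well. More generally, consider an elliptic problem of order $2m$ with smooth coefficients, complementing boundary conditions of orders $m_j<2m$, and trivial null space. By \cite{ADN}, estimate \eqref{eq:apriori} holds for every integer $t\ge2m$, if $P$ lists the derivatives of the equation up to order $t-2m$ and $B$ lists the tangential derivatives of the $j$th boundary condition up to order $t-1-m_j$.

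\begin{assumption}\label{ass:stat}
The scaling is stationary, $\delta_\ell=\nu h_\ell$ with $1/\mu\le\nu\le1/h_1$, and $h_1$ is sufficiently small. With $C_1$ from Theorem~\ref{thm:known}, we have $C_1\mu^\tau<(c_h\mu)^s$.
\end{assumption}

The last condition asks that Wendland's bound for interpolation have order greater than $s$. For fixed $c_h$ it holds when $\mu$ is small, since $s<\tau$. Every hierarchy as in Assumption~\ref{ass:points} has a subsequence to which Assumption~\ref{ass:stat} applies. Assumptions~\ref{ass:bvp} and~\ref{ass:stat} hold for the rest of the article.

\subsection{The two block triangles}
For a coefficient vector $\alpha=(\alpha_1,\dots,\alpha_L)$ with $\alpha_\ell\in\R^{X_\ell}$, we write from now on
\[
v_\ell=\sum_{x\in X_\ell}\alpha_{\ell,x}\,\Phi\Bigl(\frac{\cdot-x}{\delta_\ell}\Bigr),\qquad v=\sum_{\ell=1}^Lv_\ell,
\]
and define the $N\times N$ matrices $T$ and $U$ by
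\[
(T\alpha)_\ell=\sum_{k\le\ell}v_k|_{X_\ell},\qquad(U\alpha)_\ell=\sum_{\ell<k\le L}v_k|_{X_\ell}.
\]
Let $Sw=(w|_{X_\ell})_{\ell\le L}$. Then $T\alpha+U\alpha=Sv$, and $T\alpha=Sw$ is the system of \cite{LR} for the multiscale interpolant of $w$, up to the normalization of the kernels. For both coefficients and data we use the norms
\[
|y_\ell|_\ell=h_\ell^{d/2}\|y_\ell\|_2,\qquad\tn y_r^2=\sum_{\ell=1}^Lh_\ell^{-2r}|y_\ell|_\ell^2 .
\]
For a function, $|w|_\ell$ refers to its values on $X_\ell$.

The eigenvalues of the matrices $(\Phi((x-x')/\delta_\ell))_{x,x'\in X_\ell}$ lie in a fixed interval $[c,C]$; see \cite{W} or \cite[Section~3]{LR}. Hence
\begin{equation}\label{eq:level}
|\alpha_\ell|_\ell\asymp|v_\ell|_\ell\asymp\|v_\ell\|_{\Phi_{\delta_\ell}},\qquad
\|v_\ell\|_{H^r}\le Ch_\ell^{-r}|\alpha_\ell|_\ell\quad(0\le r\le\tau).
\end{equation}
We will repeatedly sum over levels by Young's inequality for sequences, using $h_\ell/h_k\le\mu^{\ell-k}$ for $k\le\ell$.

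\begin{lemma}\label{lem:bounded}
For $d/2<r<\tau$ we have $\|v\|_{H^r}+\tn{U\alpha}_r\le C\tn\alpha_r$.
\end{lemma}
\begin{proof}
Put $b_k=h_k^{-r}|\alpha_k|_k$ and $\varepsilon=\min\{r,\tau-r\}$. For $k\le\ell$, \eqref{eq:level} gives
\[
|(v_k,v_\ell)_{H^r}|\le\|v_k\|_{H^{r+\varepsilon}}\|v_\ell\|_{H^{r-\varepsilon}}\le C(h_\ell/h_k)^\varepsilon b_kb_\ell .
\]
For $k>\ell$, the points of $X_\ell$ are at least $h_k/c_q$ apart, so \eqref{eq:upper} with $h=h_k$ gives
\begin{equation}\label{eq:finecoarse}
h_\ell^{-r}|v_k|_\ell\le C(h_k/h_\ell)^{r-d/2}\,b_k .
\end{equation}
Summing over the levels proves both bounds.
\end{proof}

Next, we bound $T^{-1}$ uniformly in $L$.

\begin{lemma}\label{lem:Tinv}
Let $d/2<r\le s$. For $y\in\R^N$ and $w\in H^r(\Omega)$,
\[
\tn{T^{-1}y}_r\le C\tn y_r,\qquad\tn{T^{-1}Sw}_r\le C\|w\|_{H^r(\Omega)} .
\]
\end{lemma}
\begin{proof}
Choose $\sigma>s$ with $C_1\mu^\tau\le(c_h\mu)^\sigma$, and let $R_\ell=\id-\I_\ell$. Theorem~\ref{thm:known}(a) and \eqref{eq:upper} give
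\begin{equation}\label{eq:product}
|R_{\ell-1}\cdots R_k\phi|_\ell\le C\|R_{\ell-1}\cdots R_k\phi\|_{(\ell)}\le C(h_\ell/h_k)^\sigma\|\phi\|_{(k)},\qquad k\le\ell,
\end{equation}
for $\phi\in H^\tau(\Omega)$, where an empty product is the identity.

Suppose that only the block $y_k$ is nonzero, and let $T\alpha=y$. Then $v_\ell=0$ for $\ell<k$, the function $v_k$ interpolates $y_k$, and $v_\ell=-\I_\ell R_{\ell-1}\cdots R_{k+1}v_k$ for $\ell>k$. By \eqref{eq:level} and \eqref{eq:product},
\[
h_\ell^{-r}|\alpha_\ell|_\ell\le C(h_\ell/h_k)^{\sigma-r}\,h_k^{-r}|y_k|_k,\qquad\ell\ge k .
\]
Summing over the levels gives the first estimate.

For the second, write $\Ext w=\sum_{k\ge1}w_k$. Here $\widehat w_k$ is the restriction of $\widehat{\Ext w}$ to $1/h_{k-1}<|\omega|\le1/h_k$, or to $|\omega|\le1/h_1$ if $k=1$. The series converges uniformly, and
\[
\sum_kh_k^{-2r}\|w_k\|_{L_2}^2\le C\|w\|_{H^r(\Omega)}^2,\qquad\|w_k\|_{(k)}\le C\|w_k\|_{L_2}.
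\]
We split $Sw=y'+\sum_{k\le L}y^{(k)}$, where $y'_\ell=\sum_{k>\ell}w_k|_{X_\ell}$, and where $y^{(k)}_\ell$ equals $w_k|_{X_\ell}$ for $\ell\ge k$ and zero for $\ell<k$. Estimate \eqref{eq:finecoarse} holds for $w_k$ with $b_k=h_k^{-r}\|w_k\|_{L_2}$. Thus $\tn{y'}_r\le C\|w\|_{H^r(\Omega)}$, and the first estimate applies to $y'$. The solution of $T\alpha=y^{(k)}$ vanishes below level $k$ and has $v_\ell=\I_\ell R_{\ell-1}\cdots R_kw_k$ for $\ell\ge k$. By \eqref{eq:product}, it satisfies $h_\ell^{-r}|\alpha_\ell|_\ell\le C(h_\ell/h_k)^{\sigma-r}b_k$. We sum over the levels once more.
\end{proof}

These lemmas explain the role of $U$. Together with $v$, it controls all coefficients, and it nearly annihilates those of the multiscale interpolant of $u$.

\begin{corollary}\label{cor:gauge}
For all $\alpha\in\R^N$,
\begin{equation}\label{eq:equiv}
\tn\alpha_t\asymp\|v\|_{H^t(\Omega)}+\tn{U\alpha}_t .
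\end{equation}
Let $\alpha^*=T^{-1}Su$, and let $v^*$ be the corresponding function. Then $\tn{\alpha^*}_s\le C\|u\|_{H^s(\Omega)}$ and
\begin{equation}\label{eq:consistent}
\|u-v^*\|_{H^r(\Omega)}\le Ch_L^{s-r}\|u\|_{H^s(\Omega)}\quad(0\le r\le s),\qquad
\tn{U\alpha^*}_t\le Ch_L^{s-t}\|u\|_{H^s(\Omega)} .
\end{equation}
\end{corollary}
\begin{proof}
Since $\alpha=T^{-1}Sv-T^{-1}U\alpha$, Lemmas~\ref{lem:bounded} and~\ref{lem:Tinv} give \eqref{eq:equiv}. With $r=s$, they bound $\tn{\alpha^*}_s$ and $\|v^*\|_{H^s}$ by $C\|u\|_{H^s(\Omega)}$. The function $u-v^*$ vanishes on $X_L$, so \eqref{eq:sampling} and interpolation give the first part of \eqref{eq:consistent}. Finally, $U\alpha^*=S(v^*-u)$, and \eqref{eq:upper} with $h=h_L$ yields
\[
h_\ell^{-t}|v^*-u|_\ell\le C(h_L/h_\ell)^{t-d/2}\,h_L^{s-t}\|u\|_{H^s(\Omega)} .
\]
Summing the squares over $\ell$, with $t>d/2$, gives the second part.
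\end{proof}

\subsection{The collocation system}
Let $\eta=\vartheta h_L$, where $\vartheta\in(0,1]$ is the oversampling parameter. Choose collocation points $Y\subset\Omega$ and $Z\subset\Gamma$ with fill distances at most $\eta$ in $\Omega$ and $\Gamma$, such that the points of each set are at least $\eta/c_q$ apart. They need not be related to the sets $X_\ell$. Apart from the operation counts, the constants below do not depend on $\vartheta$.

In the interior we use the norm $\|F\|_Y^2=\eta^d\sum_{y\in Y}|F(y)|^2$. On the boundary we need a cheap substitute for the $H^{1/2}$ norm. Let $\mathcal Q$ consist of the overlapping cubes $Q=r_Q(n+[0,2)^d)$, where $n\in\Z^d$ and $r_Q$ is a power of two in $[\eta,2\operatorname{diam}\Omega]$. With $G_Q$ the mean of $G$ over $Z\cap Q$, and with empty cubes omitted, let
\[
\|G\|_Z^2=\eta^{d-1}\sum_{z\in Z}|G(z)|^2+\eta^{2d-2}\sum_{Q\in\mathcal Q}\frac{\#(Z\cap Q)}{r_Q^{d}}\sum_{z\in Z\cap Q}|G(z)-G_Q|^2 .
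\]
The \emph{monolithic collocation scheme} minimizes
\begin{equation}\label{eq:J}
J(\alpha)=\|Pv-f\|_Y^2+\|Bv-g\|_Z^2+\tn{U\alpha}_t^2 .
\end{equation}
We use the diagonally scaled unknowns $\mathbf a=(h_\ell^{d/2-t}\alpha_{\ell,x})$, for which $\|\mathbf a\|_2=\tn\alpha_t$. Writing each square in \eqref{eq:J} as one row gives $J=\|\mathbf M\mathbf a-\mathbf b\|_2^2$.

\begin{lemma}\label{lem:discrete}
Let $\eta$ be sufficiently small. For $w\in H^s(\Omega)$, the quantity $\mathcal R(w)=\|Pw\|_Y+\|Bw\|_Z$ satisfies
\[
\mathcal R(w)+\eta^{s-t}\|w\|_{H^s(\Omega)}\asymp\|w\|_{H^t(\Omega)}+\eta^{s-t}\|w\|_{H^s(\Omega)} .
\]
\end{lemma}
\begin{proof}
Put $A=\eta^{s-t}\|w\|_{H^s(\Omega)}$. As $s-t>d/2$, estimates \eqref{eq:upper} and \eqref{eq:sampling} give $\|Pw\|_Y+A\asymp\|Pw\|_{L_2(\Omega)}+A$. By \eqref{eq:apriori} and the trace theorem, it remains to show
\begin{equation}\label{eq:bdry}
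\|G\|_Z+A\asymp\|G\|_{H^{1/2}(\Gamma)}+A\qquad\text{for }G=Bw|_\Gamma .
\end{equation}
The second term of $\|G\|_Z^2$ equals
\[
\tfrac12\eta^{2d-2}\sum_{z\ne z'}k(z,z')\,|G(z)-G(z')|^2,\qquad k(z,z')=\sum_{Q\ni z,z'}r_Q^{-d}.
\]
Here $k(z,z')\asymp|z-z'|^{-d}$. Indeed, at most $2^d$ cubes of each size contain both points, none does if $2\sqrt d\,r_Q<|z-z'|$, and at least one does if $r_Q\ge|z-z'|$. We compare this double sum with the squared Slobodeckij seminorm
\[
\iint_{\Gamma\times\Gamma}\frac{|G(x)-G(x')|^2}{|x-x'|^d}\,dx\,dx' .
\]
Partition $\Gamma$ into the Voronoi cells $V_z\subset\overline{B_\eta(z)}$ of $Z$, whose measures are $\asymp\eta^{d-1}$. Let $M_z$ be the Lipschitz constant of $G$ on $\Gamma\cap\overline{B_{5\eta}(z)}$, and put $D^2=\eta^d\sum_zM_z^2$.

Pairs of cells with $|z-z'|\le4\eta$ contribute at most $CD^2$ to both the sum and the integral. For the other pairs, $|x-x'|\asymp|z-z'|$ on $V_z\times V_{z'}$. Moreover, $|G(x)-G(z)|\le\eta M_z$ on $V_z$ and $\eta^{d-1}\sum_{z'\ne z}|z-z'|^{-d}\le C/\eta$. Replacing $G$ by $G(z)$ on each cell therefore changes the square root of their contribution, and also the $L_2$ norm, by at most $CD$. Hence $\|G\|_Z+D\asymp\|G\|_{H^{1/2}(\Gamma)}+D$.

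Let $p=s-t+\frac12$, so that $p-1>(d-1)/2$ and $\|G\|_{H^p(\Gamma)}\le C\|w\|_{H^s(\Omega)}$. We apply \eqref{eq:upper} to $\nabla_\Gamma G$ and interpolate between $H^{1/2}(\Gamma)$ and $H^p(\Gamma)$. For every $\varepsilon>0$ this gives
\[
D\le C\bigl(\eta^{1/2}\|G\|_{H^1(\Gamma)}+\eta^{p-1/2}\|G\|_{H^p(\Gamma)}\bigr)\le\varepsilon\|G\|_{H^{1/2}(\Gamma)}+C_\varepsilon A .
\]
Taking $\varepsilon$ small proves \eqref{eq:bdry}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:kernel}, \ref{ass:points}, \ref{ass:bvp} and~\ref{ass:stat} hold. There are $\vartheta_0,c,C>0$ such that for all $\vartheta\le\vartheta_0$ and all $L$,
\begin{equation}\label{eq:cond}
c\|\mathbf a\|_2\le\|\mathbf M\mathbf a\|_2\le C\|\mathbf a\|_2,\qquad\mathbf a\in\R^N .
\end{equation}
In particular, \eqref{eq:J} has a unique minimizer. The corresponding function $\bar v\in W_1+\dots+W_L$ satisfies
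\begin{equation}\label{eq:error}
\|u-\bar v\|_{H^t(\Omega)}\le Ch_L^{s-t}\|u\|_{H^s(\Omega)}\le CN^{-(s-t)/d}\|u\|_{H^s(\Omega)} .
\end{equation}
\end{theorem}
\begin{proof}
We have $\|\mathbf M\mathbf a\|_2\asymp\mathcal R(v)+\tn{U\alpha}_t$. By Lemma~\ref{lem:bounded},
\[
\eta^{s-t}\|v\|_{H^s(\Omega)}\le C\vartheta^{s-t}h_L^{s-t}\tn\alpha_s\le C\vartheta^{s-t}\|\mathbf a\|_2 .
\]
Lemma~\ref{lem:discrete} and \eqref{eq:equiv} now give the upper bound in \eqref{eq:cond}, as well as
\[
\|\mathbf a\|_2\le C\|\mathbf M\mathbf a\|_2+C\vartheta^{s-t}\|\mathbf a\|_2 .
\]
For small $\vartheta_0$ the last term is absorbed, which proves the lower bound.

Let $\mathbf a^*$ be the scaled version of $\alpha^*$. Since $f=Pu$ and $g=Bu$, Lemma~\ref{lem:discrete} and \eqref{eq:consistent} give
\begin{equation}\label{eq:residual}
\|\mathbf M\mathbf a^*-\mathbf b\|_2\le\mathcal R(v^*-u)+\tn{U\alpha^*}_t\le Ch_L^{s-t}\|u\|_{H^s(\Omega)} .
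\end{equation}
The minimizer $\bar{\mathbf a}$ satisfies $\|\mathbf M(\bar{\mathbf a}-\mathbf a^*)\|_2\le\|\mathbf M\mathbf a^*-\mathbf b\|_2$. By \eqref{eq:cond},
\begin{equation}\label{eq:coeff}
\|\bar{\mathbf a}-\mathbf a^*\|_2\le Ch_L^{s-t}\|u\|_{H^s(\Omega)} .
\end{equation}
Lemma~\ref{lem:bounded} and \eqref{eq:consistent} turn this into \eqref{eq:error}.
\end{proof}

The order in \eqref{eq:error} is that of the Kolmogorov $N$-width of the unit ball of $H^s(\Omega)$ in $H^t(\Omega)$, so no trial space of dimension $N$ does better. By \eqref{eq:cond}, conjugate gradients on the normal equations gain a factor $\varepsilon$ in $\mathcal O(\log(1/\varepsilon))$ steps, whatever the number of levels. Each step updates all levels at once and needs no inner solves.

\begin{remark}
Without the rows of $U$, the lower bound in \eqref{eq:cond} fails. Let $\alpha=T^{-1}y$ for a fixed nonzero $y$ supported on level one. Then $\tn\alpha_t\ge c$, $\|v\|_{H^s}\le C$, and $v$ vanishes on $X_L$ for $L\ge2$. Hence $\mathcal R(v)\le Ch_L^{s-t}$ by \eqref{eq:sampling} and Lemma~\ref{lem:discrete}.
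\end{remark}

\subsection{Computational cost}
We fix $\vartheta$ and regard the point sets as given. Arithmetic operations, rounding to an integer, and evaluations of the data, the coefficients and the derivatives of $\Phi$ have unit cost. Neighbours are then found by sorting each $X_\ell$ into Cartesian cells of side $\delta_\ell$.

Every point lies in boundedly many supports per level. Hence $U$ has
$\mathcal O(\sum_\ell h_\ell^{-d}(L-\ell))=\mathcal O(N)$ nonzero entries. Every $z\in Z$ lies in $\mathcal O(L)$ cubes, so the boundary rows are applied in $\mathcal O(L\,\#Z)=\mathcal O(LN^{1-1/d})=\mathcal O(N)$ operations. Only the interior rows cost $\mathcal O(LN)$. We remove the factor $L$ by evaluating coarse levels on coarser grids.

For a power of two $r$, let $\Pi_r$ denote piecewise tensor product Lagrange interpolation of degree $\lceil\tau\rceil$, with fixed reference nodes, on the cubes $r(n+[0,1)^d)$. Let $r_\ell$ be the smallest power of two with
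\[
r_\ell\ge\eta\,(h_\ell/h_L)^{\frac{\tau-s}{2(\tau-t)}} .
\]
If $P=\sum_{|\iota|\le t}p_\iota\partial^\iota$, let $\widetilde{\mathbf M}$ be the matrix obtained from $\mathbf M$ by replacing $Pv$ with
\[
\sum_{|\iota|\le t}p_\iota\sum_{\ell=1}^L\Pi_{r_\ell}\partial^\iota v_\ell .
\]

\begin{lemma}\label{lem:fast}
The matrices $\widetilde{\mathbf M}$ and $\widetilde{\mathbf M}^T$ can be applied in $\mathcal O(N)$ operations, and
\[
\|(\mathbf M-\widetilde{\mathbf M})\mathbf a\|_2\le C\vartheta^{\tau-t}h_L^{s-t}\tn\alpha_s\le C\vartheta^{\tau-t}\|\mathbf a\|_2 .
\]
\end{lemma}
\begin{proof}
Forming the interpolants on a box containing $\Omega$ costs $\mathcal O(\sum_\ell r_\ell^{-d})=\mathcal O(\eta^{-d})=\mathcal O(N)$. They are added exactly in one pass down the tree of dyadic cubes, in which each polynomial is restricted to the children of its cube. The sum is then evaluated on $Y$. These steps are given by sparse matrices with $\mathcal O(N)$ entries in total, so the transpose has the same cost.

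Let $p=\tau-t>d/2$. On a cube $Q$ of side $r\ge\eta$, the Bramble--Hilbert lemma for real orders \cite{DS} gives $\sup_Q|F-\Pi_rF|\le Cr^{p-d/2}|F|_{H^p(Q)}$. Also $\eta^d\#(Y\cap Q)\le Cr^d$. Thus $\|F-\Pi_rF\|_Y\le Cr^p\|F\|_{H^p}$, and \eqref{eq:level} yields
\[
\|(\mathbf M-\widetilde{\mathbf M})\mathbf a\|_2\le C\sum_{\ell=1}^Lr_\ell^{\tau-t}h_\ell^{-\tau}|\alpha_\ell|_\ell
\le C\vartheta^{\tau-t}h_L^{s-t}\sum_{\ell=1}^L\Bigl(\frac{h_L}{h_\ell}\Bigr)^{\frac{\tau-s}2}h_\ell^{-s}|\alpha_\ell|_\ell .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We combine this with nested iteration. For $k=1,\dots,L$, consider the system $(\widetilde{\mathbf M},\mathbf b)$ with $k$ levels and collocation points at spacing $\vartheta h_k$. Start from the result of stage $k-1$ padded with zeros, or from zero if $k=1$, and perform $n$ conjugate gradient steps on the normal equations.

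\begin{theorem}\label{thm:cost}
Let the assumptions of Theorem~\ref{thm:main} hold, and fix a sufficiently small $\vartheta$. There is an $n$, independent of $L$ and $u$, such that this iteration computes in $\mathcal O(N)$ operations the coefficients of a function $\tilde v\in W_1+\dots+W_L$ with
\[
\|u-\tilde v\|_{H^t(\Omega)}\le CN^{-(s-t)/d}\|u\|_{H^s(\Omega)} .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:fast} and the bound on $\tn{\alpha^*}_s$, estimates \eqref{eq:cond} and \eqref{eq:residual} remain true for $\widetilde{\mathbf M}$ when $\vartheta$ is small. Hence \eqref{eq:coeff} holds for its least-squares solution at every stage. By \eqref{eq:cond}, there is an $n$ such that $n$ steps reduce the Euclidean error by the factor $\varrho=\frac12(c_h\mu)^{s-t}$ at every stage.

Since $T$ is block lower triangular, the vector $\mathbf a^*$ of stage $k$ extends that of stage $k-1$ by one block. This block has norm $h_k^{-t}|\alpha_k^*|_k\le Ch_k^{s-t}\|u\|_{H^s(\Omega)}$. The distance $e_k$ from the result of stage $k$ to $\mathbf a^*$ therefore satisfies
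\[
e_k\le\varrho\,e_{k-1}+Ch_k^{s-t}\|u\|_{H^s(\Omega)},\qquad e_0=0 .
\]
By induction, $e_L\le2Ch_L^{s-t}\|u\|_{H^s(\Omega)}$. The error bound follows from Lemma~\ref{lem:bounded} and \eqref{eq:consistent}. Stage $k$ costs $\mathcal O(h_k^{-d})$ operations, and these sum to $\mathcal O(N)$.
\end{proof}

\end{document}
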